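# Sensors and the Minimax Regret of Learning Linear Quadratic Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the local minimax regret of adaptive LQG control when the state and input matrices are unknown, the noise covariances are known, and the cost is charged to the hidden state. With $n$ states, $m$ inputs and an exact state sensor, the regret over $T$ steps is known to scale as $\sqrt{nm^2T}$. We show that, when the optimal gain has full row rank, any amount of sensor noise replaces $n$ by $m-1$. With one input the regret becomes logarithmic: it is of order $\nu^{-2}\log(1+\nu^2\sqrt T)$, uniformly in the noise level $\nu$. For general sensors we give explicit conditions that decide, at every minimal plant with nonzero state matrix, between the rates $\log T$, $\sqrt T$ and $T$. For a single-input single-output plant with known output matrix, these are the rates at order one, order two, and order three or more.

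## 1 Introduction

A controller that learns during operation must pay for any experiment that optimal operation would not have carried out. For a linear system with quadratic costs and an exactly measured state, this price is well understood. The optimal feedback leaves $nm$ parameter directions unexplored, and exploring them costs about $\sqrt{nm^2T}$.

Sensors, however, are noisy and seldom cover the whole state. Ziemann and Sandberg [1] pose the learning problem for general sensors. They prove $\sqrt T$ lower bounds for state feedback and for one partially observed family, which is not minimal. We ask how the regret in their problem depends on the sensors when the dynamics have no known structure. One might expect the state feedback bound to survive a little measurement noise, and the order $\sqrt T$ to persist as long as the plant is controllable and observable. Neither is true.

### 1.1 Problem Formulation

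Consider the plant $\theta=(A,B,C)$,
$$X_{t+1}=AX_t+BU_t+W_t,\qquad Y_t=CX_t+V_t,$$
with $X_t\in\mathbb R^n$, $U_t\in\mathbb R^m$ and $Y_t\in\mathbb R^p$. The variables $X_0$, $W_t\sim\mathsf N(0,\Sigma_W)$ and $V_t\sim\mathsf N(0,\Sigma_V)$ are independent. A policy $\pi$ chooses $U_t$ as a measurable function of $Y_{0:t}$ and an independent random seed $\mathtt{AUX}$. Its regret $\mathsf R_T^\pi(\theta)$ is the excess of
$$\mathbf E^\pi_\theta\Big[\sum_{t<T}\big(X_t^\top QX_t+U_t^\top RU_t\big)+X_T^\top Q_TX_T\Big]$$
over the least value attainable when $\theta$ is known. The matrices $Q,R,\Sigma_W,\Sigma_V$ are known and positive definite. When $C=I$ we also allow $\Sigma_V=0$.

All entries of $A$ and $B$ are unknown. The first $q$ rows of $C$ form a known matrix $C_0$, and the other rows are unknown. Thus $q=p$ means that all sensors are calibrated, and $q=0$ is the unstructured problem of [1]. Let $\Theta$ be the affine space of such triples, and let $\mathcal B$ be the closed ball of radius $\varepsilon$ in $\Theta$ around a nominal plant $\theta_0$. We study
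$$\mathsf R_T^\star=\inf_\pi\sup_{\theta\in\mathcal B}\mathsf R_T^\pi(\theta).$$
The standing assumptions are those of [1].

- **A1.** The plant $\theta_0$ is stabilizable and detectable.
- **A2.** $Q_T=P(\theta)$ and $X_0\sim\mathsf N(0,S(\theta))$, where $P$ and $S$ solve the Riccati equations (2.1) and (2.2).

Put $h=\dim\ker C_0$, with $h=n$ if $q=0$. After a known change of state coordinates we assume that **$\Sigma_W=I$ and $\ker C_0$ is spanned by the last $h$ coordinate vectors**. This turns balls into ellipsoids, which is harmless because our results hold for all sufficiently small $\varepsilon$.

### 1.2 Contribution

For $C=I$ and sensor noise of level $\nu>0$, with an optimal gain of full row rank, we prove
$$\mathsf R_T^\star\asymp\nu^{-2}\log(1+\nu^2\sqrt T)\quad(m=1),\qquad\mathsf R_T^\star\asymp\sqrt{(m-1)m^2T}\quad(m\ge2).$$
The first estimate is uniform in $\nu$ and $T$ (Theorem 4.1). The second holds as $T\to\infty$, with constants independent of $n$, $m$ and $\nu$ (Theorem 4.2).

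The reason is that the controller feeds sensor noise back into the plant, where it acts as a probing signal that the benchmark also pays for. The learner cannot see this signal and knows only its covariance. It therefore learns the response up to an orthogonal transformation of the inputs. The plants that optimal operation cannot distinguish form a copy of $\mathbb R^{n\times m}$ when $\nu=0$, and a copy of $\mathrm O(m)$ when $\nu>0$.

For general sensors, Theorem 5.1 gives the exact rate at every minimal plant with $A\neq0$. In particular, the unstructured problem of [1] has linear regret unless $C$ has full column rank and $Q\Sigma_W$ is a multiple of the identity.

### 1.3 Related Work

The perturbation $(A-\Delta K,B+\Delta)$, which optimal state feedback cannot detect, goes back at least to Polderman [2]. Simchowitz and Foster [3] combine it with Assouad's method to prove the $\sqrt{nm^2T}$ lower bound, which they match up to logarithms. Ziemann and Sandberg [1] sharpen the constants and isolate the principle that regret bounds the information about such directions. We use all of these ideas. Logarithmic regret in state feedback is known when $B$ is given, or when $A$ is given and the gain has full row rank [4, 5]. Liu [6] characterizes it locally for affine families.

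Under partial observation, the upper bounds of [7, 8] concern costs on outputs and inputs, so our linear lower bounds do not conflict with them. Mania, Tu and Recht [9] show that certainty equivalence has quadratic excess cost. Lee et al. [10] prove offline lower bounds assuming nonsingular Fisher information. Ye et al. [11] prove linear regret for estimating the hidden state of an unknown system.

The closest work is Liu [12]. It shows that, on a fixed compact affine family with positive definite covariances, the minimax LQG regret is bounded, logarithmic, a rational power of $T$, or linear. The power is defined by an inequality over pairs of models, and can be computed for a given numerical family by quantifier elimination. Its examples include a linear rate caused by an unobservable state, and a two-parameter family with a noisy state sensor and rate $T^{1/3}$.

For fixed $\Sigma_V\succ0$ our families fall under that theorem. Theorem 5.1 determines which alternative occurs, in every dimension. Theorems 4.1 and 4.2 are uniform across families, whereas the constants in [12] depend on the family. Moment matching in doubling phases, and the averaging of two-point bounds along a curve, are also used in [12].

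| Reference | Setting | Regret |
|---|---|---|
| [3], [1] | exact state sensor | $\sqrt{nm^2T}$, up to logarithms |
| [1] | one non-minimal family | $\Omega(\sqrt T)$ |
| [12] | fixed affine family | implicit exponent |
| Theorem 4.1 | noisy state sensor, $m=1$ | $\nu^{-2}\log(1+\nu^2\sqrt T)$ |
| Theorem 4.2 | noisy state sensor, $m\ge2$ | $\sqrt{(m-1)m^2T}$ |
| Theorem 5.1 | general sensors | $\log T$, $\sqrt T$ or $T$, by explicit conditions |

That different noise covariances can share a Kalman filter is classical [13, 14]. So is identification from the joint input-output spectrum [15]. Van Schuppen [16] applies stochastic realization theory to self-tuning under partial observation.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\operatorname{sym}E=E+E^\top$. A dot denotes the derivative along a curve at $s=0$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that do not depend on $T$ or on the policy. They may depend on the nominal problem unless we say otherwise.

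## 2 Filters, Regret and a Reduction to Testing

We collect standard facts about LQG control; see [17].

**Riccati Equations.** Let $P$ and $S$ be the stabilizing solutions of
$$P=Q+K^\top RK+A_c^\top PA_c,\quad H=R+B^\top PB,\quad K=-H^{-1}B^\top PA,\quad A_c=A+BK,\tag{2.1}$$
$$S=I+A\Xi A^\top,\quad\Sigma_e=CSC^\top+\Sigma_V,\quad F=SC^\top\Sigma_e^{-1},\quad\Xi=S-F\Sigma_eF^\top.\tag{2.2}$$
The matrices $A_c$ and $A_f=A(I-FC)$ are stable, and $\Xi\succ0$ if $\Sigma_V\succ0$. By the implicit function theorem, all these quantities are real analytic on the open set of stabilizable and detectable plants. They satisfy
$$PA_c=(P^{-1}+BR^{-1}B^\top)^{-1}A,\qquad F\Sigma_V=\Xi C^\top.\tag{2.3}$$
If $A,B,Q$ vary and $E=\dot A+\dot BK$, differentiating (2.1) gives
$$\dot P=A_c^\top\dot PA_c+\dot Q+\operatorname{sym}(A_c^\top PE),\qquad\dot K=-H^{-1}\big(\dot B^\top PA_c+B^\top\dot PA_c+B^\top PE\big).\tag{2.4}$$

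**Regret Representation.** The Kalman filter is
$$e_t=Y_t-C\zeta_t,\qquad\hat X_t=\zeta_t+Fe_t,\qquad\zeta_{t+1}=A\hat X_t+BU_t,\qquad\zeta_0=0.$$
Under $\theta$ and any policy, $e_t\sim\mathsf N(0,\Sigma_e)$ is independent of the past $(\mathtt{AUX},Y_{0:t-1})$. With $\rho_t=U_t-K\hat X_t$,
$$\mathsf R_T^\pi(\theta)=\sum_{t<T}\mathbf E_\theta\,\rho_t^\top H\rho_t,\qquad\hat X_{t+1}=A_c\hat X_t+B\rho_t+Fe_{t+1}.\tag{2.5}$$

**Comparing Two Models.** Run the filter of a second plant $\theta'$ on the same data, and let $\delta_t=\zeta_t'-\zeta_t$. Subtraction gives
$$\begin{aligned}\hat X_t'-\hat X_t&=(I-F'C')\delta_t+(F'-F)e_t-F'(C'-C)\zeta_t,\\ \delta_{t+1}&=A'(\hat X_t'-\hat X_t)+(A'-A)\hat X_t+(B'-B)U_t.\end{aligned}\tag{2.6}$$
Let $\mathrm{KL}_t(\theta,\theta')$ be the relative entropy between the laws of $(\mathtt{AUX},Y_{0:t})$ under the two plants. If $C'=C$, the chain rule gives
$$\mathrm{KL}_t(\theta,\theta')=(t+1)\,\mathrm{KL}\big(\mathsf N(0,\Sigma_e),\mathsf N(0,\Sigma_e')\big)+\tfrac12\sum_{j\le t}\mathbf E_\theta\|(\Sigma_e')^{-1/2}C\delta_j\|^2.\tag{2.7}$$

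For lower bounds we need only one coefficient of the optimal controller: its feedthrough $G=KF$ from $Y_t$ to $U_t$. It does not depend on the state coordinates.

**Lemma 2.1.** *If $\mathrm{KL}_t(\theta,\theta')\le1/2$, then*
$$\mathbf E_\theta\|\rho_t\|^2+\mathbf E_{\theta'}\|\rho_t'\|^2\ge\tfrac1{256}\|(G'-G)\Sigma_e^{1/2}\|_{\rm op}^2.$$

*Proof.* Call the operator norm $g$. The difference $\rho_t-\rho_t'$ equals $(G'-G)e_t$ plus a function of the past. Its projection on a suitable unit vector is therefore conditionally Gaussian with standard deviation $g$. Hence $\mathbf P_\theta(\|\rho_t-\rho_t'\|\ge g/4)\ge3/4$. By Pinsker's inequality the two laws are within $1/2$ in total variation, so
$$\mathbf P_\theta(\|\rho_t\|\ge g/8)+\mathbf P_{\theta'}(\|\rho_t'\|\ge g/8)\ge1/4.\qquad\blacksquare$$

## 3 Indistinguishable Plants and Regret

### 3.1 Twins

We construct plants that produce the same data as $\theta$ under the optimal policy of $\theta$. The construction combines a feedback perturbation $\Delta$, a change $D$ of the error covariance that the sensors cannot see, and a change of coordinates $M$ that restores the known noise covariance.

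**Definition 3.1.** Let $(\Delta,D,M)$ be close to $(0,0,I)$, with $D=D^\top$, $CD=0$, $C_0M=C_0$ and
$$MM^\top=S+D-(A-\Delta K)(\Xi+D)(A-\Delta K)^\top.\tag{3.1}$$
The plant $\theta'=\big(M^{-1}(A-\Delta K)M,\ M^{-1}(B+\Delta),\ CM\big)\in\Theta$ is a *twin* of $\theta$.

**Lemma 3.1.** *For every twin, every policy and all $t<T$,*
$$\mathrm{KL}_t(\theta,\theta')\lesssim\|\Delta\|^2\,\mathsf R_T^\pi(\theta).$$
*Along a smooth curve of twins through $(0,0,I)$,*
$$\dot G=-H^{-1}(\dot\Delta^\top P+B^\top\dot P)A_cF,\qquad\text{where }\dot P=A_c^\top\dot PA_c-\operatorname{sym}(Q\dot M).\tag{3.2}$$

*Proof.* Describe $\theta'$ by the state $MX_t$. Its matrices become $(A-\Delta K,B+\Delta,C)$, its noise covariance $MM^\top$, and its state weight $M^{-\top}QM^{-1}$.

Since $DC^\top=0$, replacing $S$ by $S+D$ in (2.2) leaves $F$ and $\Sigma_e$ unchanged and replaces $\Xi$ by $\Xi+D$. So (3.1) says that $S+D$ solves the new filter equation. This solution is stabilizing because $\Delta$ is small. Now (2.6) reduces to
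$$\delta_{t+1}=(A-\Delta K)(I-FC)\delta_t+\Delta\rho_t.$$
This recursion is stable, so (2.5) and (2.7) give the first claim. The second is (2.4) with $E=0$, $\dot Q=-\operatorname{sym}(Q\dot M)$ and $\dot F=0$. $\blacksquare$

**Definition 3.2.** A smooth curve of twins through $(0,0,I)$ is *uninformative* if $\dot G\neq0$. It is *blind* if, in addition, $\Delta\equiv0$.

**Proposition 3.1.** *If an interior point of $\mathcal B$ has an uninformative curve, then $\mathsf R_T^\star\gtrsim\sqrt T$. If it has a blind curve, then $\mathsf R_T^\star\gtrsim T$.*

*Proof.* Call the point $\theta$ and the curve $\theta_s$. If the curve is blind, fix a small $s\ne0$. The relative entropies vanish, and we sum Lemma 2.1 over $t$.

Otherwise take $s=aT^{-1/4}$ with $a$ a small constant. Either $\mathsf R_T^\pi(\theta)\ge\sqrt T$, or $\mathrm{KL}_t(\theta,\theta_s)\le1/2$ for all $t<T$. In the second case Lemma 2.1 gives $\mathsf R_T^\pi(\theta)+\mathsf R_T^\pi(\theta_s)\gtrsim Ts^2$. $\blacksquare$

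### 3.2 Fully Sensed Plants

Suppose that $h=0$. Then $D=0$ and $M=I$, and (3.1) becomes
$$(A-\Delta K)\,\Xi\,(A-\Delta K)^\top=A\Xi A^\top.\tag{3.3}$$
With an exact sensor, $\Xi=0$ and every $\Delta$ is a solution. Noise removes most of them.

**Proposition 3.2.** *Let $h=0$, $\Sigma_V\succ0$ and $A\ne0$.*

*(i) Suppose $K$ has rank $m$. Put $Z=K\Xi K^\top$ and $J=A\Xi K^\top Z^{-1/2}$. The solutions of (3.3) are exactly*
$$\Delta=J(I-O)Z^{-1/2},\qquad O\in\mathrm O(m).$$
*Along $O=e^{s\Omega}$, with $\Omega$ skew-symmetric,*
$$\dot\Delta=-J\Omega Z^{-1/2},\qquad\dot G=-H^{-1}Z^{-1/2}\,\Omega\,J^\top PA_cF.\tag{3.4}$$

*(ii) The plant has an uninformative curve if $m\ge2$ or $K=0$.*

*Proof.* By (2.1) and (2.3),
$$H^{-1}B^\top PJ=-Z^{1/2},\qquad(J^\top PA_c)\,\Xi K^\top Z^{-1/2}=J^\top(P^{-1}+BR^{-1}B^\top)^{-1}J.\tag{3.5}$$
Thus $J$ and $J^\top PA_c$ have rank $m$. Completing the square turns (3.3) into $(J-\Delta Z^{1/2})(J-\Delta Z^{1/2})^\top=JJ^\top$. This holds exactly when $J-\Delta Z^{1/2}=JO$ with $O$ orthogonal. Formula (3.4) follows from (3.2).

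For (ii), note that $F$ has rank $n$. If $K$ has rank $m\ge2$, then (3.4) is nonzero for every $\Omega\ne0$. If $K$ has smaller rank, choose $u\neq0$ with $u^\top K=0$. Then $\Delta=szu^\top$ solves (3.3), and $\dot G=-H^{-1}uz^\top PA_cF$. This is nonzero for some $z$, because $PA_c\ne0$ by (2.3). $\blacksquare$

**Moment Equations.** We next show how a learner collects the information that the noise provides. For a model $\kappa\in\mathcal B$ and $\sigma\in[0,1]$, the *controller $(\kappa,\sigma)$* runs the Kalman filter of $\kappa$ and applies
$$U_t=K_\kappa\hat X_t^\kappa+\sigma\eta_t,\qquad\eta_t\sim\mathsf N(0,I_m)\text{ independent}.$$
For small $\varepsilon$ it stabilizes every $\theta\in\mathcal B$. We write $\bar{\mathbf E}$ for the stationary expectation of this loop.

Since $h=0$, the known matrix $L=[C_0^\dagger\ \ 0]$ satisfies $LC=I$ throughout $\Theta$. Put $\tilde Y_t=LY_t$ and $\tilde\Sigma=L\Sigma_VL^\top$. For a candidate $\vartheta=(A',B',C')$, let $\xi_t=\tilde Y_{t+1}-A'\tilde Y_t-B'U_t$, and define $\mu(\vartheta)=(\mu_1,\dots,\mu_4)$ by
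$$\begin{aligned}\mu_1&=\bar{\mathbf E}\,\xi_t\tilde Y_t^\top+A'\tilde\Sigma,&\mu_2&=\bar{\mathbf E}\,\xi_t\xi_t^\top-I-\tilde\Sigma-A'\tilde\Sigma A'^\top,\\ \mu_3&=\bar{\mathbf E}\,\xi_t\eta_t^\top,&\mu_4&=\bar{\mathbf E}(Y_t-C'\tilde Y_t)\tilde Y_t^\top-\Sigma_VL^\top+C'\tilde\Sigma.\end{aligned}$$

**Lemma 3.2.** *Write $\vartheta-\theta=(\Delta_A,\Delta_B,\Delta_C)$, $\gamma_t=\Delta_AX_t+\Delta_BU_t$ and $\Sigma_X=\bar{\mathbf E}X_tX_t^\top\succeq I$. Then*
$$\mu_1=-\bar{\mathbf E}\,\gamma_t\tilde Y_t^\top,\qquad\mu_2=\bar{\mathbf E}\,\gamma_t\gamma_t^\top+\operatorname{sym}(\Delta_BK_\kappa\Xi_\kappa A'^\top),\qquad\mu_3=-\sigma\Delta_B,\qquad\mu_4=-\Delta_C\Sigma_X.$$

*Proof.* Substitute $\tilde Y_t=X_t+LV_t$ and $\xi_t=W_t+LV_{t+1}-A'LV_t-\gamma_t$. The variables $X_t,W_t,V_t,V_{t+1},\eta_t$ are independent, and $U_t$ is independent of $(W_t,V_{t+1})$. The remaining correlations are $\bar{\mathbf E}\,U_t\eta_t^\top=\sigma I$ and, by (2.3),
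$$\bar{\mathbf E}\,U_t(LV_t)^\top=K_\kappa F_\kappa\Sigma_VL^\top=K_\kappa\Xi_\kappa.\qquad\blacksquare$$

The second term of $\mu_2$ is linear in $\Delta_B$ and requires no probing. It vanishes for an exact sensor.

## 4 Regret for Noisy State Measurements

In this section $C=C_0=I$ and $\Sigma_V=\nu\Sigma$, where $\Sigma\succ0$ and $\nu\in[0,1]$ are known. Conditions on $A,B,P,K$ refer to the nominal plant. The proofs are in Appendix A.

**Theorem 4.1.** *Let $m=1$ and $K\ne0$. For every sufficiently small $\varepsilon>0$,*
$$\mathsf R_T^\star\asymp\frac{\log(1+\nu^2\sqrt T)}{\nu^2}\qquad\text{for all }T\ge1\text{ and }\nu\in[0,1].$$
*Neither the constants nor the admissible radii depend on $\nu$. At $\nu=0$ the right side is read as $\sqrt T$.*

**Theorem 4.2.** *Let $m\ge2$, let $K$ have rank $m$, and let $\nu\in(0,1]$. Let $\Lambda$ bound the operator norms of*
$$A,\quad B,\quad P,\quad Q^{-1},\quad R,\quad R^{-1},\quad\Sigma,\quad\Sigma^{-1},\quad(KK^\top)^{-1}.$$
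*There is $c>0$, depending only on $\Lambda$, such that for every sufficiently small $\varepsilon>0$,*
$$c\sqrt{(m-1)m^2}\le\liminf_{T\to\infty}\frac{\mathsf R_T^\star}{\sqrt T}\le\limsup_{T\to\infty}\frac{\mathsf R_T^\star}{\sqrt T}\le c^{-1}\sqrt{(m-1)m^2}.$$

Some remarks are in order.

- With one input, the regret follows $\sqrt T$ until $T\approx\nu^{-4}$ and grows logarithmically afterwards. Our policy stops probing at that time.
- Take $A=I/2$, $B=[I_m\ \ 0]^\top$, and identity weights and $\Sigma$. Then $\Lambda$ is an absolute constant. The regret is $\Omega(m\sqrt{nT})$ at $\nu=0$ by [3, 1], and of order $m^{3/2}\sqrt T$ at every $\nu\in(0,1]$. The limits $\nu\to0$ and $T\to\infty$ therefore differ by a factor of order at least $\sqrt{n/m}$.
- Noise does not lower the total cost. The benchmark itself worsens by $\operatorname{tr}(K^\top HK\Xi)\asymp\nu$ per step.
- Knowledge of the covariances is essential. If $\Sigma_W$ were unknown, the right side of (3.1) could serve as the new covariance for every small $\Delta$. The proof of Proposition 3.1 would then give $\sqrt T$ even for $m=1$.
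- In Theorem 4.2, the admissible radius and the onset of the asymptotics may depend on $n$, $m$ and $\nu$.

## 5 Extension to General Sensors

We now allow any $C$ and $C_0$, with $\Sigma_V\succ0$. Two conditions on the nominal plant decide whether learning is possible.

- **C1.** $\ker C\cap\ker(C_0A)=\{0\}$.
- **C2.** Either $h\le1$, or $Q=\operatorname{diag}(Q_1,\lambda I_h)$ for some $Q_1$ and some scalar $\lambda$.

Condition C2 says that the cost is invariant under rotations of the coordinates that no calibrated sensor sees. Condition C1 requires $p+q\ge n$, so each calibrated sensor counts twice. If the rows of $C_0$ are independent, this count is also sufficient at a generic plant.

### 5.1 Obstructions to Learning

**Lemma 5.1.** *Let $C\ne0$. If C1 or C2 fails, plants with a blind curve exist arbitrarily close to $\theta_0$. If $h\ge1$, plants with an uninformative curve exist arbitrarily close to $\theta_0$.*

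*Proof.* Keep $C$ fixed and let the base point $(A,B)$ vary. We use three curves of twins.

(a) If C2 fails, some skew-symmetric $\Omega=\operatorname{diag}(0,\Omega_h)$ does not commute with $Q$. Take $\Delta=0$, $D=0$ and $M=e^{s\Omega}$.

(b) If C1 fails, fix $v\ne0$ with $Cv=0$ and $C_0Av=0$ at $\theta_0$. Restrict $A$ to the linear space where $C_0Av=0$. Take
$$\Delta=0,\qquad D=svv^\top,\qquad M=\big(I+s(vv^\top-Avv^\top A^\top)\big)^{1/2}.$$
Here $C_0M=C_0$, because $v$ and $Av$ lie in $\ker C_0$.

(c) If $h\ge1$, take $D=0$ and $\Delta=s\Delta_1$, with $\Delta_1\ne0$ and $C_0\Delta_1=0$. The first $n-h$ rows of $\Delta_1$ vanish, so the leading block of that size on the right of (3.1) is the identity. The lower triangular Cholesky factor $M$ of that right side therefore satisfies $C_0M=C_0$.

In each case $\dot G$ is an analytic function of $(A,B)$ on the stabilizable and detectable points of a linear space. This open set is connected, because it is closed under $A\mapsto\tau A$ for $\tau\in[0,1]$ and contains every $(0,B)$. So it suffices to show that $\dot G$ is not identically zero.

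Take $A=\tau zf^\top$, with $f\ne0$ in the row space of $C$. This is allowed in case (b), since $f^\top v=0$. As $\tau\to0$, we have $P\to Q$, $K\to0$ and $F\to F_0=C^\top(CC^\top+\Sigma_V)^{-1}$. By (2.3) and (3.2),
$$-\tau^{-1}H\dot G\ \longrightarrow\ (\dot\Delta^\top Q+B^\top\dot P_0)\,(I+BR^{-1}B^\top Q)^{-1}z\;f^\top F_0.$$
In the three cases, $\dot P_0$ equals $\Omega Q-Q\Omega$, $-\frac12\operatorname{sym}(Qvv^\top)$ and $0$. The first factor is thus nonzero for a suitable $B$. Also $f^\top F_0\ne0$, so a suitable $z$ makes the limit nonzero. $\blacksquare$

### 5.2 Identifiability up to Rotation

Let $\Phi(\theta)$ collect the stationary autocovariances of $(Y,U,\eta)$ at lags $0,\dots,4n$ under the controller $(\theta_0,1)$. This map is smooth near $\theta_0$.

**Lemma 5.2.** *Let $\theta_0$ be minimal and satisfy C1. Every direction in $\Theta$ along which $\dot\Phi=0$ at $\theta_0$ has the form*
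$$(\dot A,\dot B,\dot C)=(AE-EA,\ -EB,\ CE),\qquad E^\top=-E,\quad C_0E=0.\tag{5.1}$$

*Proof.* The loop has $2n$ states. The derivatives of its autocovariances at positive lags therefore obey a linear recurrence of order $4n$. They all vanish, and so does the derivative of the spectral density.

Put $\mathcal G(z)=C(zI-A)^{-1}B$ and $\mathcal N(z)=C(zI-A)^{-1}$. The closed-loop transfer functions satisfy $Y-\mathcal GU=\mathcal NW+V$. The cross-spectra with $\eta$ are the transfer functions from $\eta$. The one from $\eta$ to $U$ equals $I$ at infinity, so it is invertible as a rational matrix. Hence, at all but finitely many points of the unit circle, $\mathcal G$ and $\mathcal N\mathcal N^*+\Sigma_V$ are smooth functions of the spectral density. Both have derivative zero.

Let $\mathcal O$ and $\mathcal C$ be the observability and controllability matrices. Since $\dot{\mathcal G}=0$, the products $\mathcal{OC}$ and $\mathcal OA\mathcal C$ have derivative zero. With $E=-\dot{\mathcal C}\mathcal C^\dagger$, minimality gives $\dot{\mathcal O}=\mathcal OE$, $\dot{\mathcal C}=-E\mathcal C$ and then $\dot A=AE-EA$. The rows $C_0$ are fixed, so $C_0E=0$. It remains to prove $\operatorname{sym}E=0$.

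We have $\dot{\mathcal N}=\mathcal NE$, and so $\mathcal N(\operatorname{sym}E)\mathcal N^*=0$. The identity
$$C(zI-A_f)^{-1}=\big(I-C(zI-A_f)^{-1}AF\big)\mathcal N(z)$$
shows that the same equation holds with $A_f$ in place of $A$. Let $D$ solve $D=A_fDA_f^\top+\operatorname{sym}E$. Taking Fourier coefficients gives $CA_f^jDC^\top=0$ for all $j\ge0$. Observability yields $DC^\top=0$, and therefore
$$\operatorname{sym}E=D-ADA^\top.$$
Multiplying by $C_0$ and $C_0^\top$ gives $C_0ADA^\top C_0^\top=0$. The columns of $DA^\top C_0^\top$ thus lie in $\ker C\cap\ker(C_0A)$, and vanish by C1. Then $C_0AD=0$, so the columns of $D$ lie in the same space. Hence $D=0$. $\blacksquare$

### 5.3 A Trichotomy for LQG

**Theorem 5.1.** *Let $\theta_0$ be controllable and observable with $A\ne0$, and let $\Sigma_V\succ0$. For every sufficiently small $\varepsilon>0$, as $T\to\infty$:*

*(a) $\mathsf R_T^\star\asymp T$ if C1 or C2 fails;*

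*(b) $\mathsf R_T^\star\asymp\log T$ if $h=0$, $m=1$ and $K\ne0$;*

*(c) $\mathsf R_T^\star\asymp\sqrt T$ in all other cases.*

The proof is in Appendix B. Two special cases follow by reading off C1 and C2. We state them in the original coordinates.

**Corollary 5.1.** *Under the hypotheses of Theorem 5.1:*

1. *If all of $(A,B,C)$ is unknown, the regret is of order $\sqrt T$ when $C$ has full column rank and $Q\Sigma_W$ is a multiple of the identity. Otherwise it is of order $T$.*
2. *If $m=p=1$ and $C$ is known, the regret is of order $\log T$ for $n=1$, $\sqrt T$ for $n=2$, and $T$ for $n\ge3$. This holds for all positive definite weights and covariances.*

The partially observed example in [1] left open whether minimal plants with nondegenerate sensor noise admit logarithmic regret. In the formulation of [1], with $A\neq0$ and $B$ unstructured, they do so only in case (b).

## A Proofs for Noisy State Measurements

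### A.1 Policies that Work in Phases

All our policies divide time into phases of deterministic length. In each phase they use one controller $(\kappa,\sigma)$, with $\kappa\in\mathcal B$ chosen from earlier data and $\sigma$ deterministic. The filter state is carried over between phases. Minimizers are always chosen measurably.

**Lemma A.1.** *For small $\varepsilon$, the following hold in a phase of length $N$.*

*(i) The empirical average of a product of two coordinates of $(Y,U,\eta)$, at a fixed lag, differs from its stationary value by $O(N^{-1/2})$ in $L^2$.*

*(ii) The phase contributes at most $c_1N(\mathbf E\|\kappa-\theta\|^2+m\sigma^2)+c_2$ to the regret.*

*The constants are uniform over $\theta\in\mathcal B$, over such policies, over small $\varepsilon$ and, in Section 4, over $\nu\in[0,1]$.*

*Proof.* The vector $(X_t,X_t-\zeta_t,X_t-\zeta_t^\kappa)$ follows a linear recursion driven by $(W_t,V_t,\eta_t)$. At $\theta=\kappa=\theta_0$, its matrix is block triangular with diagonal blocks $A_c,A_f,A_f$. It is therefore a strict contraction in a Lyapunov norm, and remains one for all $\theta,\kappa\in\mathcal B$. Compactness makes this uniform in $\nu$. So the fourth moments stay bounded, however the controllers are switched.

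Condition on the start of the phase. The signals are then the sum of a stationary Gaussian process, with exponentially decaying correlations, and an exponentially decaying transient. Isserlis' formula gives (i).

The transient also adds only a constant to (2.5), up to a factor of two on the stationary part. For that part, use (2.6) with $\theta'=\kappa$, together with
$$\rho_t=K_\kappa(\hat X^\kappa_t-\hat X_t)+(K_\kappa-K)\hat X_t+\sigma\eta_t.$$
These express $\rho_t-\sigma\eta_t$ as the output of a stable filter, with state matrix $A_\kappa(I-F_\kappa C_\kappa)$. Its inputs have the form $Ez_t$. Here $z_t$ is one of $e_t,\zeta_t,\hat X_t,U_t$, and $E$ is the difference between the values of $A$, $B$, $C$, $K$ or $F$ at $\kappa$ and $\theta$. Finally,
$$\bar{\mathbf E}\|Ez_t\|^2\le\|E\|^2\,\|\bar{\mathbf E}z_tz_t^\top\|_{\rm op}\lesssim\|\kappa-\theta\|^2.\qquad\blacksquare$$

### A.2 Proof of Theorem 4.1

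We prove Theorem 5.1(b) at the same time. In that case read $\nu=1$, so that $\Xi\asymp\nu I$ and bounds of order $\nu$ are immediate.

For $C=I$ we have $\Xi=\nu\Sigma-\nu^2\Sigma(S+\nu\Sigma)^{-1}\Sigma$. By the implicit function theorem, $S$ is smooth in $(A,\nu)$ up to $\nu=0$, where $S=F=I$. Hence
$$\Xi\asymp\nu I,\qquad\|I-F\|\lesssim\nu,\qquad\|\partial_AF\|+\|\partial_A\Sigma_e\|\lesssim\nu.\tag{A.1}$$
No constant below depends on $\nu$.

**Inverting the moments.** We claim that, for small $\varepsilon$ and all $\theta,\vartheta,\kappa\in\mathcal B$,
$$(\nu+\sigma)\|\vartheta-\theta\|\lesssim\|\mu(\vartheta)\|.\tag{A.2}$$
In the notation of Lemma 3.2, put $\Delta_c=\Delta_A+\Delta_BK_\kappa$ and $g=\|\Delta_c\|+(\nu+\sigma)\|\Delta_B\|$. Then
$$\gamma_t=\Delta_cX_t+\Delta_BK_\kappa(\hat X_t^\kappa-X_t)+\sigma\Delta_B\eta_t.$$
For $C=I$ we have $\hat X_t^\kappa-X_t=(I-F_\kappa)(\zeta_t^\kappa-X_t)+F_\kappa V_t$. By (A.1), its covariance and its cross-covariance with $\tilde Y_t$ are $O(\nu)$. Lemma 3.2 now gives
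$$\|\Delta_c\|\lesssim\|\mu_1\|+\nu\|\Delta_B\|,\qquad\|\bar{\mathbf E}\gamma_t\gamma_t^\top\|\lesssim\|\Delta_c\|^2+(\nu+\sigma^2)\|\Delta_B\|^2\lesssim\varepsilon g.$$

The vector $w=A'\Xi_\kappa K_\kappa^\top$ has norm $\gtrsim\nu$. Indeed, $H^{-1}B^\top PA\Xi K^\top=-K\Xi K^\top$ at $\kappa$, and replacing $A_\kappa$ by $A'$ changes $w$ by $O(\varepsilon\nu)$. Since $m=1$, $\Delta_B$ is a vector, so $\|\operatorname{sym}(\Delta_Bw^\top)\|\ge\|\Delta_B\|\|w\|$. Therefore
$$\nu\|\Delta_B\|\lesssim\|\mu_2\|+\varepsilon g,\qquad\sigma\|\Delta_B\|=\|\mu_3\|.$$
Together these give $g\lesssim\|\mu\|+\varepsilon g$, with a constant independent of $\varepsilon$. We absorb the last term. As $\|\Delta_C\|\le\|\mu_4\|$, (A.2) follows.

**Upper bound.** Use phases of length $N_k=2^k$, $k\ge1$, starting with $\kappa_1=\theta_0$. Set $\sigma_k^2=N_k^{-1/2}$ if $\nu^2\le N_k^{-1/2}$, and $\sigma_k=0$ otherwise. After phase $k$, form $\hat\mu$ by replacing $\bar{\mathbf E}$ with empirical averages over that phase. Let $\kappa_{k+1}$ minimize $\|\hat\mu\|$ over $\mathcal B$.

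Since $\mu(\theta)=0$, we have $\|\mu(\kappa_{k+1})\|\le2\sup_{\mathcal B}\|\hat\mu-\mu\|$. The difference $\hat\mu-\mu$ is a polynomial in $\vartheta$ whose coefficients are controlled by Lemma A.1(i). By (A.2),
$$\mathbf E\|\kappa_{k+1}-\theta\|^2+\sigma_k^2\lesssim\frac1{\sqrt{N_k}+\nu^2N_k}.$$
Now apply Lemma A.1(ii). The constant $c_2$ is absorbed because each summand below is at least $1/2$. We obtain
$$\mathsf R_T^\pi(\theta)\lesssim\sum_{N_k\le2T}\frac{N_k}{\sqrt{N_k}+\nu^2N_k}\lesssim\int_0^{2T}\frac{dt}{\sqrt t+\nu^2t}\lesssim\frac{\log(1+\nu^2\sqrt T)}{\nu^2}.$$

**Lower bound.** We first find a curve $\theta_s$, $0\le s\le s_0$, in $\mathcal B$ with $C$ fixed. Any two of its points, at parameter distance $b$, are to satisfy
$$\|G'-G\|\gtrsim b,\qquad\|B'-B\|\lesssim b,\qquad\|A'-A+(B'-B)K\|+\|F'-F\|+\|\Sigma_e'-\Sigma_e\|\lesssim\nu b+b^2.\tag{A.3}$$

For $\nu\le\nu_0$, with $\nu_0<1$ a small constant, follow the differential equation
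$$\partial_sA=-zK(\theta_s),\qquad\partial_sB=z$$
from $\theta_0$. Here $z$ is chosen with $z^\top PA_c\ne0$, which is possible because $K\neq0$ forces $A\ne0$. Then $\dot K\ne0$ by (2.4), and $\partial_sG=\partial_sK+O(\nu)$ by (A.1). Taylor's formula and (A.1) give (A.3).

For $\nu\ge\nu_0$, only the first inequality needs proof. Keep $A$ fixed and replace $B$ by $\beta B$, $\beta>0$. Then $F$ is fixed and has rank $n$. The matrix $P$ is nonincreasing in $\beta$, and $A_c^\top QA_c\preceq P$. So $\beta BK=A_c-A$ stays bounded, and $K\to0$ as $\beta\to\infty$. Thus $K$ is a nonconstant analytic function of $\beta$. A short segment near $\beta=1$ on which its derivative is nonzero will do.

Let $\bar{\mathsf R}=\sup_{\mathcal B}\mathsf R_T^\pi$. We may assume $\bar{\mathsf R}\le\sqrt T$, because the claimed rate is at most $\sqrt T$. By (2.5), $\sum_{j\le t}\mathbf E\|\hat X_j\|^2\lesssim t+1+\bar{\mathsf R}$. Substitute $U_t=K\hat X_t+\rho_t$ in (2.6). Then (2.7) and (A.3) give
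$$\mathrm{KL}_t(\theta_s,\theta_{s+b})\lesssim b^2\big[(\nu^2+b^2)(t+1)+\sqrt T\big].$$
Take $b_t^2=a/(\sqrt T+\nu^2t)$, with $a$ small enough that $b_t\le s_0/2$ and this relative entropy is at most $1/2$. Integrating Lemma 2.1 over $s\in[0,s_0/2]$ gives $\int_0^{s_0}\mathbf E_{\theta_s}\|\rho_t\|^2ds\gtrsim b_t^2$. Summing over $t$,
$$\bar{\mathsf R}\gtrsim\sum_{t<T}\frac1{\sqrt T+\nu^2t}\ge\frac{\log(1+\nu^2\sqrt T)}{\nu^2}.\qquad\blacksquare$$

### A.3 Proof of Theorem 4.2

Put $d=m(m-1)/2$. We write $\lesssim_\Lambda$ when the constant depends only on $\Lambda$. Constants in $O(\cdot)$ may depend on the whole nominal problem.

**Dimension-free bounds.** At $\theta_0$ we have $\Xi=(S^{-1}+\Sigma_V^{-1})^{-1}\preceq\nu\Sigma$. So $S,\Sigma_e,F,H$, their inverses, and $K$ have operator norm $\lesssim_\Lambda1$. Also $\Xi$ and $Z$ are $\asymp_\Lambda\nu I$. By (3.5), the $m$ singular values of $J$ and of $J^\top PA_c$ are $\asymp_\Lambda\sqrt\nu$. In (3.4) we therefore have
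$$\|J\|_{\rm op}\|Z^{-1/2}\|_{\rm op}\lesssim_\Lambda1,\qquad\|\dot G\|\gtrsim_\Lambda\|\Omega\|.\tag{A.4}$$

The inequalities $A_c^\top PA_c\preceq P-Q$ and $A_fSA_f^\top\preceq S-I$ give $\sum_j(\|A_c^j\|_{\rm op}+\|A_f^j\|_{\rm op})\lesssim_\Lambda1$. Combine this with (2.4) and with
$$\dot S=A_f\dot SA_f^\top+\operatorname{sym}(\dot A\Xi A^\top),\qquad\dot F=(I-F)\dot S\Sigma_e^{-1}.$$
It follows that $\|\dot K\|+\|\dot F\|\lesssim_\Lambda\|\dot\theta\|$. By (2.5), the stationary covariances of $e,\zeta,\hat X,U,Y$ have operator norm $\lesssim_\Lambda1$ when $\theta=\kappa=\theta_0$.

By continuity, these bounds persist on a small ball. The proof of Lemma A.1 then gives $c_1\lesssim_\Lambda1$.

**Upper bound.** Use the controller $(\theta_0,\sigma)$ for $N$ steps, and $(\hat\theta,0)$ afterwards. With $K,\Xi,A$ at their nominal values, let $\Pi$ be the orthogonal projection onto
$$\{\Delta:\operatorname{sym}(\Delta K\Xi A^\top)=0\}=\{A\Xi K^\top\Omega:\Omega^\top=-\Omega\}.$$
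The two sets agree, and have dimension $d$, because $A\Xi K^\top$ has rank $m$. Lemma 3.2 gives
$$\|\Pi\Delta_B\|=\frac{\|\Pi\mu_3\|}\sigma,\qquad\|(I-\Pi)\Delta_B\|=O\big(\|\mu_2\|+\varepsilon\|\vartheta-\theta\|\big),\qquad\|\Delta_A\|\lesssim_\Lambda\|\mu_1\|+\|\Delta_B\|.$$
So, for small $\varepsilon$,
$$\|\vartheta-\theta\|\le\ell(\vartheta):=c_3\sigma^{-1}\|\Pi\mu_3\|+c_4(\|\mu_1\|+\|\mu_2\|),$$
where $c_3$ depends only on $\Lambda$, and $c_4$ does not depend on $\sigma$ or $\varepsilon$. Let $\hat\theta$ minimize the empirical version $\hat\ell$ over $\mathcal B$. As $\ell(\theta)=0$, we have $\|\hat\theta-\theta\|\le2\sup_{\mathcal B}|\hat\ell-\ell|$.

At $\vartheta=\theta$, the residuals $\xi_t=W_t+V_{t+1}-AV_t$ are independent of the whole sequence $\eta$. Each of the $d$ coordinates of $\Pi\hat\mu_3(\theta)$ thus has second moment $\lesssim_\Lambda1/N$. By Lemma A.1(i), moving $\vartheta$ within $\mathcal B$ changes $\hat\mu_3-\mu_3$ by $O(\varepsilon N^{-1/2})$ in $L^2$. The errors in $\hat\mu_1,\hat\mu_2$ are $O(N^{-1/2})$. Both bounds hold for the supremum over $\vartheta$. Hence
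$$\mathbf E\|\hat\theta-\theta\|^2\lesssim_\Lambda\frac{d+O(\varepsilon^2+\sigma^2)}{\sigma^2N}.$$
Fix $\sigma$ so small that the $O$-term is at most $1$ for $\varepsilon\le\sigma$. Lemma A.1(ii) gives
$$\mathsf R_T^\pi(\theta)\lesssim_\Lambda m\sigma^2N+\frac{Td}{\sigma^2N}+O(1).$$
The choice $N=\lceil\sigma^{-2}\sqrt{dT/m}\rceil$ makes this $\lesssim_\Lambda\sqrt{mdT}+O(1)$.

**Lower bound: a cube of twins.** Let $\Omega_1,\dots,\Omega_d$ be the elementary skew-symmetric matrices, each with one pair of entries $\pm1$. They are orthogonal, and $\sum_i\Omega_i^\top\Omega_i=(m-1)I$. Put $b^4=a/(mT)$, where $a$ will depend only on $\Lambda$.

For $\omega\in\{\pm1\}^d$, let $\theta_\omega$ be the twin of $\theta_0$ given by $O=\exp(b\sum_i\omega_i\Omega_i)$ in Proposition 3.2. Call its perturbation $\Delta_\omega$. These plants share $F$ and $\Sigma_e$. For large $T$ they lie in $\mathcal B$, and by (A.4)
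$$\|G_\omega-G_{\omega'}\|^2\gtrsim_\Lambda b^2\operatorname{Ham}(\omega,\omega'),\qquad\|K_\omega-K\|^2\lesssim_\Lambda b^2d.\tag{A.5}$$
Here $\operatorname{Ham}$ is the Hamming distance. The quantity $Tb^2d$ has the claimed order, so we may assume $\mathsf R_T^\pi(\theta_\omega)\le Tb^2d$ for all $\omega$.

Work under $\theta_\omega$. By (2.5), $\hat X_t$ is the sum of a part with covariance $\lesssim_\Lambda I$ and a part of total expected energy $O(\sqrt T)$. So the deviation from the nominal gain, $\tilde\rho_t=U_t-K\hat X_t=\rho_t+(K_\omega-K)\hat X_t$, satisfies
$$\sum_{t<T}\mathbf E_\omega\|\tilde\rho_t\|^2\lesssim_\Lambda Tb^2d$$
for large $T$. For any $\omega'$, (2.6) reads
$$\delta_{t+1}=A_{\omega'}(I-F)\delta_t+(\Delta_{\omega'}-\Delta_\omega)\tilde\rho_t.$$
This has two consequences. First,
$$\sum_{t<T}\mathbf E_\omega\|\zeta_t^{\omega'}-\zeta_t^\omega\|^2=O(1).\tag{A.6}$$
Second, let $\omega^i$ be $\omega$ with sign $i$ flipped. Then $\Delta_{\omega^i}-\Delta_\omega=\pm2bJ\Omega_iZ^{-1/2}+O(b^2)$. By (2.7) and (A.4),
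$$\sum_i\mathrm{KL}_{T-1}(\theta_\omega,\theta_{\omega^i})\lesssim_\Lambda mb^2\cdot Tb^2d=ad.$$
Choose $a$ so that this sum is at most $d/2$. By the inequalities of Pinsker and Jensen, neighboring vertices are on average within $1/2$ in total variation. Testing each sign separately, as in Assouad's lemma, every estimator $\hat\omega$ satisfies
$$2^{-d}\sum_\omega\mathbf E_\omega\operatorname{Ham}(\hat\omega,\omega)\ge d/4.\tag{A.7}$$

**Lower bound: from inputs to estimators.** Let $\varphi$ be the density of $\mathsf N(0,\Sigma_e)$ conditioned on a centered ball. Choose the ball so large that it has probability at least $1/2$ and $\varphi$ has covariance $\succeq I/2$. There is $r>0$ such that the density of $\mathsf N(x,\Sigma_e)$ is at least $\varphi/4$ whenever $\|x\|\le r$.

Let $\bar\zeta_t$ be the predictor of one fixed vertex. Given the past, write $U_t=f(Y_t-\bar\zeta_t)$. Let $\hat G_t$ be the slope of the best affine approximation to $f$ in $L^2(\varphi)$, or zero if $f\notin L^2(\varphi)$. Let $\hat\omega_t$ minimize $\|\hat G_t-G_\omega\|$ over $\omega$.

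The optimal input for $\theta_\omega$ is affine in $Y_t$ with slope $G_\omega$. On the event $\|\zeta_t^\omega-\bar\zeta_t\|\le r$, orthogonal projection and (A.5) therefore give
$$\mathbf E_\omega\big[\|\rho_t\|^2\mid\text{past}\big]\ge\tfrac18\|\hat G_t-G_\omega\|^2\gtrsim_\Lambda b^2\operatorname{Ham}(\hat\omega_t,\omega).$$
By (A.6) and Markov's inequality, the failure probabilities of these events sum to $O(1)$. Sum over $t$, average over $\omega$, and apply (A.7):
$$\max_\omega\mathsf R_T^\pi(\theta_\omega)\gtrsim_\Lambda b^2\big(Td/4-O(1)\big)\gtrsim_\Lambda\sqrt{(m-1)m^2T}$$
for large $T$. $\blacksquare$

## B Proof of Theorem 5.1

Part (b) was proved in Appendix A.2.

In part (a), the lower bound follows from Lemma 5.1 and Proposition 3.1. The controller $(\theta_0,0)$ gives the upper bound by Lemma A.1.

In part (c), the lower bound follows from Proposition 3.1. The uninformative curve comes from Lemma 5.1 if $h\ge1$, and from Proposition 3.2(ii) if $h=0$.

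It remains to prove the upper bound $O(\sqrt T)$ under C1 and C2. The matrices $M=\operatorname{diag}(I,O)$, $O\in\mathrm{SO}(h)$, act on $\Theta$ by
$$(A,B,C)\mapsto(M^{-1}AM,\ M^{-1}B,\ CM).$$
This action preserves the law of the data under every policy. By C2 it also preserves the cost, and hence the regret.

The tangent space to the orbit of $\theta_0$ consists of the directions (5.1). Let $\mathcal S$ be the affine subspace of $\Theta$ through $\theta_0$ that is orthogonal and complementary to it. By Lemma 5.2, the restriction of $\Phi$ to $\mathcal S$ has injective derivative at $\theta_0$. So on a small closed ball $\mathcal S_0\subset\mathcal S$ around $\theta_0$,
$$\|\vartheta-\theta\|\lesssim\|\Phi(\vartheta)-\Phi(\theta)\|.$$
We take $\mathcal S_0$ small enough for Lemma A.1 to apply.

The action, viewed as a map $\mathrm{SO}(h)\times\mathcal S\to\Theta$, has surjective derivative at $(I,\theta_0)$. For small $\varepsilon$, every plant in $\mathcal B$ is therefore a rotation of a plant in $\mathcal S_0$. It suffices to bound the regret for $\theta\in\mathcal S_0$.

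Use the controller $(\theta_0,1)$ for $N=\lceil\sqrt T\rceil$ steps, and form the empirical autocovariances $\hat\Phi$. Let $\hat\theta$ minimize $\|\Phi(\vartheta)-\hat\Phi\|$ over $\mathcal S_0$, and use $(\hat\theta,0)$ from then on. By Lemma A.1(i),
$$\mathbf E\|\hat\theta-\theta\|^2\lesssim\mathbf E\|\hat\Phi-\Phi(\theta)\|^2\lesssim1/N.$$
By Lemma A.1(ii), the regret is $O(N+T/N)=O(\sqrt T)$. $\blacksquare$
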